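# Rigidity of Coefficient Design for Probability Flow ODEs in Diffusion Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

With the DDIM coefficients, the probability flow ODE sampler converges in total variation at rate $\widetilde O(k/T)$, where $k$ is the intrinsic dimension and $T$ the number of steps. Tang and Yan asked whether other coefficients also give dimension-free convergence. We classify those that do. Every coefficient design determines a sequence of effective noise levels. The design converges at a dimension-free polynomial rate if and only if its last level is exactly right and all other levels have polynomially small relative error. The rate $\widetilde O(k/T)$ forces an average relative error of $\widetilde O(1/T)$. The main tool is a lower bound on the final sampling error that holds for every design. Together with an upper bound, it shows that smooth perturbations of DDIM break down at relative size $1/\min\{k,\sqrt d\}$, up to logarithms, in ambient dimension $d$. Data on a linear subspace tolerate the much larger size $1/\sqrt k$.

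## 1 Introduction

A deterministic diffusion sampler turns noise into data by repeatedly adding a multiple of the score to its iterate. For general targets in $\mathbb R^d$, Li et al. (2024) proved a total variation (TV) rate of $\widetilde O(d/T)$. Tang and Yan (2025) and Liang et al. (2025) replaced $d$ by an intrinsic dimension $k$. Both used the particular multiples prescribed by DDIM (Song et al., 2021).

How much can this choice be relaxed? Li and Yan (2024) and Liang et al. (2025) showed that other coefficients incur a dimension-dependent error in a single step. Errors from different steps can cancel, however, and Tang and Yan (2025, Section 5) asked whether DDIM is unique when only the output is examined. Cai et al. (2026) found that the rate survives if the sampler's effective noise variance stays within a factor $1+\widetilde O(1/T)$ of the nominal one. They asked whether this condition can be weakened. A converse to such results has to exclude every possible cancellation among $T$ freely chosen coefficients.

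**Our contributions.** We construct a sparse target whose exact score measures the noise level of the point at which it is evaluated. If that level is off by slightly more than $1/\min\{k,\sqrt d\}$, in either direction, the denoiser stops acting on one coordinate. The resulting errors all have the same sign, so they cannot cancel. This gives a lower bound for every design. We complement it with upper bounds, and deduce the classification and the threshold stated in the abstract.

## 2 Set-up

**Forward process.** Let $X_0\sim\mu$ and $X_t=\sqrt{\bar\alpha_t}X_0+\sqrt{1-\bar\alpha_t}\,W_t$, where $\bar\alpha_t=\prod_{i\le t}\alpha_i$ and $W_t\sim\mathcal N(0,I_d)$ is independent of $X_0$. Put $L=\log T$ and $\sigma_t^2=(1-\bar\alpha_t)/\bar\alpha_t$. We assume only that
$$0<\gamma_t:=\frac{1-\alpha_t}{1-\bar\alpha_t}\le\frac{C_1L}{T},\qquad 2\le t\le T,$$
which holds for the schedule of Tang and Yan (2025, Lemma 5). Since $\sigma_{t-1}^2=(1-\gamma_t)\sigma_t^2$, we have $\log(\sigma_T/\sigma_1)=O(L)$.

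**Score functions.** We use the exact scores $s_t^\star=\nabla\log p_{X_t}$. For $s>0$, let $p_s=\mu*\mathcal N(0,s^2I_d)$. Write $\pi_s(\cdot\mid z)$ for the posterior of $X_0$ given $X_0+sW=z$. Its mean is $m_s(z)$ and its covariance is $s^2\Sigma_s(z)$, so that $\nabla m_s=\Sigma_s$.

**Probability flow ODE.** The sampler is
$$Y_{t-1}=\alpha_t^{-1/2}\big(Y_t+\eta_ts_t^\star(Y_t)\big),\qquad t=T,\dots,2.$$
A *design* is any sequence $\eta$ with $\theta_t:=\eta_t/(1-\bar\alpha_t)\in[0,1)$. By Tweedie's formula, $Z_t=Y_t/\sqrt{\bar\alpha_t}$ satisfies
$$Z_{t-1}=(1-\theta_t)Z_t+\theta_t\,m_{\sigma_t}(Z_t).\tag{2.1}$$
Thus a step may stop anywhere short of the posterior mean. DDIM is the design $\eta^\star$ with $1-\theta_t=\sigma_{t-1}/\sigma_t$. To isolate the effect of the coefficients we start from $Y_T\sim p_{X_T}$. Remark 1 treats the Gaussian start.

**Effective noise levels.** Following Cai et al. (2026), define
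$$\tau_T=\sigma_T,\qquad \tau_{t-1}=(1-\theta_t)\tau_t,\qquad u_t=\log(\tau_t/\sigma_t).$$
The mismatch $u$ determines the design, and DDIM corresponds to $u\equiv0$. Set
$$U=\max_t|u_t|,\qquad V=\sum_{t=2}^T|u_{t-1}-u_t|\ \ge U.$$

**Notation.** Throughout, $T$ is sufficiently large. Positive constants $c,C$ may change between lines and do not depend on $T,k,d,\mu$ or $\eta$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. We use the estimate (Devroye et al., 2018, Theorem 1.1)
$$\mathsf{TV}\big(\mathcal N(0,I_d),\mathcal N(0,e^{2u}I_d)\big)\asymp\min\{1,\sqrt d\,|u|\}.\tag{2.2}$$

## 3 Main results

We use the covering-number notion of dimension from Tang and Yan (2025), absorbing its constant into $k$.

**Definition 1.** Fix $\varepsilon\in[T^{-C_1}\sigma_1,\sigma_1/4]$. For $k\ge1$, let $\mathcal P(k,d)$ consist of the laws on $\mathbb R^d$ whose support can be covered by at most $T^k$ balls of radius $\varepsilon$. The worst-case errors of a design are
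$$\mathcal E(k,d)=\sup_{\mu\in\mathcal P(k,d)}\mathsf{TV}(p_{X_1},p_{Y_1}),\qquad \mathcal E(k)=\sup_d\mathcal E(k,d).$$
We also put $\kappa=\min\{k,\sqrt d,T\}$.

**Theorem 1 (lower bound).** Every design satisfies
$$\mathcal E(k,d)\ge c\min\{1,\sqrt d\,|u_1|\}.\tag{3.1}$$
Moreover, there is a constant $C_0$ such that, whenever $\kappa\ge C_0L^2$, every design and every $r>0$ satisfy
$$\mathcal E(k,d)\ge c\sum_{t\in\mathcal S_r}\theta_t-T^{-2},\tag{3.2}$$
where
$$\mathcal S_r=\big\{t\ge2:\ r\le\tau_t\le2r,\quad |u_t|\ge C_0L^2/\kappa,\quad u_t\ge-1\big\}.$$
The error in (3.2) already appears in the probability that the first coordinate lies in an interval.

**Theorem 2 (upper bound).** Every design satisfies
$$\mathcal E(k,d)\le C\Big(\frac{kL^3}{T}+\sqrt d\,|u_1|+\min\{kL^2V,\ k^2L^3U\}\Big).\tag{3.3}$$
If $\eta_t\le1-\alpha_t$ for all $t$, then also
$$\mathcal E(k,d)\le C\Big(\frac{kL^3}{T}+\sqrt d\,V\Big).\tag{3.4}$$

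Together these answer the uniqueness question.

**Corollary 1 (classification).** Consider one design for each $T$. All conditions below refer to all sufficiently large $T$.

1. There are $a,b>0$ with $\mathcal E(k)\le k^aT^{-b}$ for all $k\ge1$ **if and only if** $u_1=0$ and $U\le T^{-b'}$ for some $b'>0$.
2. If $\mathcal E(k)\le kL^a/T$ for some $a>0$ and all $k\ge1$, then $u_1=0$ and $\sum_t\theta_t|u_t|\le CL^{a+4}/T$.

They also locate the size at which a perturbation of any fixed shape becomes harmful.

**Corollary 2 (threshold).** Fix a nonzero Lipschitz function $\chi$ on $\mathbb R$ supported in $[0,1]$, and let constants depend on $\chi$. For $\sigma_1\le r\le\sigma_T/e$ and $0<x\le c$, the formula $u_t=x\chi(\log(\sigma_t/r))$ defines a design with $u_1=0$ and $\eta_t=(1+O(x))\eta_t^\star$. For $k\le T$, it satisfies
$$\mathcal E(k,d)\le C\Big(\frac{kL^3}T+\kappa xL^2\Big),\qquad\text{and}\qquad \mathcal E(k,d)\ge c\quad\text{if }\ \kappa x\ge CL^2.$$

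Theorem 1 is proved in Section 4, and the other statements in Appendix A. We note three implications.

- *Cancellation cannot rescue a design.* The bound (3.2) assumes nothing about the signs of the mismatches or about steps outside $\mathcal S_r$. It applies even if the design is tuned to $k$ and $d$.
- *The ambient dimension matters up to $d\approx k^2$.* Up to logarithms, the critical perturbation is $1/\sqrt d$ for $d\le k^2$ and $1/k$ for larger $d$.
- *Linear models overstate robustness.* Suppose $\mu\in\mathcal P(k,d)$ lies in a $k$-dimensional subspace and $u_1=0$. The orthogonal coordinates are then sampled exactly, so (3.4) holds with $\sqrt k$ in place of $\sqrt d$. For $T=d=k^2$ and $x=k^{-3/4}$, the design in Corollary 2 has error $o(1)$ on all such targets, yet its worst-case error is bounded away from zero.

**Remark 1 (Gaussian start).** For a support of radius $R$, starting from $\mathcal N(0,I_d)$ changes the output by at most $C(R\sqrt{\bar\alpha_T}+\sqrt d\,\bar\alpha_T)$ in TV. The upper bounds hold with this term added. The targets used for (3.2) have radius at most $r\sqrt T$ and involve at most $T^2$ coordinates. Hence (3.2), with $2T^{-2}$ in place of $T^{-2}$, holds in the setting of Tang and Yan (2025), where $R\le T^{c_R}$, for every $r\le T^{c_R-1/2}$. Under this radius restriction we claim no necessary condition at higher noise levels.

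Finally, we compare with the closest work, Cai et al. (2026, Theorem 2). For their schedule and exact scores, and in our notation, it assumes $\eta_t=O(1-\alpha_t)$ and $U\le cL^2/T$. It then bounds the TV distance between $Z_1$ and $p_{\tau_1}$ by $O(kL^4/T)$, and it covers stochastic samplers too. Non-uniqueness of DDIM therefore already follows from their work. Corollary 1(2) is a converse: for deterministic samplers, their condition is necessary on average, up to logarithms. Theorem 2 treats mismatches of arbitrary size, and its proof does not use their result. The bound (3.1) is the Gaussian calculation behind the earlier one-step lower bounds. The new obstruction is (3.2).

## 4 Proof of Theorem 1

For $\mu=\delta_0$, the output is $Z_1\sim\mathcal N(0,\tau_1^2I_d)$, while the target is $\mathcal N(0,\sigma_1^2I_d)$. Thus (2.2) gives (3.1).

For (3.2), we may assume that $\mathcal S_r$ is nonempty, so that $r\le\sigma_T$. Put $f=\sum_{t\in\mathcal S_r}\theta_t$. All but the last of these steps end in $[r,2r]$, so $f\le\log2+1<2$.

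### 4.1 Step 1: constructing the targets

Set
$$n=\lfloor\kappa/3\rfloor,\qquad\lambda=\sqrt{20L},\qquad b=r/(e^2\lambda).$$
A *tag* is a random vector in $\mathbb R^{n^2}$ made of $n$ independent blocks of length $n$. In each block, one uniformly chosen coordinate equals $\pm b$ with a uniform sign, and the others vanish. Let $B_1,B_2$ be tags and let $\xi\sim\mathrm{Unif}[-r,r]$, all independent. Define
$$\mu_0=\mathrm{Law}(\xi,0,0),$$
$$\mu_1=(1-2T^{-3})\,\mathrm{Law}(\xi,B_1,0)+T^{-3}\delta_0+T^{-3}\,\mathrm{Law}(0,B_1,B_2).$$
These laws use $2n^2+1\le d$ coordinates, and we pad with zeros. Their covering numbers are at most
$$1+(r/\varepsilon+1)(2n)^n+(2n)^{2n}\le T^{2n+C}\le T^k,$$
so both belong to $\mathcal P(k,d)$.

The choice of $n$ nonzero entries among $n^2$ is borrowed from sparse signal detection (Ingster, 1997; Baraud, 2002). At the correct noise level such a tag is nearly invisible. Too little noise makes the posterior favor the component with no tag, and too much makes it favor the component with two.

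### 4.2 Step 2: bounding the posterior weight

Run the sampler for $\mu_1$. Let $w_t$ be the probability of the first mixture component under $\pi_{\sigma_t}(\cdot\mid Z_t)$.

**Lemma 1.** If $C_0$ is large enough, then with probability at least $1-T^{-3}$ we have $w_t\le1/2$ for all $t\in\mathcal S_r$.

*Proof.* See Appendix A.1. ∎

### 4.3 Step 3: bounding the TV distance

Let $M_\sigma(z)=\mathbb E[\xi\mid\xi+\sigma W=z]$, an odd increasing function. We need two estimates, both for $z\ge2r$:
$$zM_\sigma'(z)\le4r\ \text{ for all }\sigma,\qquad M_\sigma(z)\ge cr\ \text{ for }\sigma\le2er.\tag{4.1}$$
For the first, the posterior density of $r-\xi$ is proportional to $e^{-(z-r)y/\sigma^2-y^2/(2\sigma^2)}$ on $[0,2r]$. It is stochastically dominated by the exponential law with mean $\sigma^2/(z-r)$. Hence the posterior variance, which equals $\sigma^2M'_\sigma(z)$, is at most $2r\sigma^2/(z-r)$. For the second, the posterior of $\xi$ at $z=2r$ increases in likelihood-ratio order as $\sigma$ decreases. So $M_\sigma(z)\ge M_{2er}(2r)$, a positive constant times $r$.

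Let $g_t$ be the first coordinate of $Z_t/\tau_t$, and put $\Delta_t=1/\tau_{t-1}-1/\tau_t$. By (2.1),
$$g_{t-1}=g_t+w_t\Delta_tM_{\sigma_t}(\tau_tg_t).$$
For $\mu_0$ the same recursion holds with $w_t\equiv1$. Define
$$\phi_t(g)=g+\Delta_tM_{\sigma_t}(\tau_tg),\qquad\Psi_t=\phi_{t+1}\circ\cdots\circ\phi_T,\qquad y_t=\Psi_t^{-1}(|g_t|),$$
with $\Psi_T$ the identity. The maps $\Psi_t$ are deterministic, odd, increasing bijections, and
$$\Psi_{t-1}(y_t)-\Psi_{t-1}(y_{t-1})=(1-w_t)\Delta_tM_{\sigma_t}(\tau_t|g_t|)\ge0.\tag{4.2}$$
Thus $y_t$ is constant for $\mu_0$, while for $\mu_1$ it can only decrease during sampling.

Work on the event of Lemma 1, and take $t\in\mathcal S_r$ with $y_{t-1}\ge2$. For $i\ge t$ we have $\tau_i\ge r$. By (4.1), $\phi_i$ therefore maps $[2,\infty)$ into itself with derivative at most $1+2r\Delta_i$. Since $\sum_{i>t}\Delta_i\le1/r$, the map $\Psi_{t-1}$ has Lipschitz constant at most $e^2(1+2r\Delta_t)$ on $[2,\infty)$.

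We also have $|g_t|\ge2$, $\sigma_t\le2er$ and $r\Delta_t\ge\theta_t/2$. So (4.1) and (4.2) give
$$y_t-y_{t-1}\ge\frac{c\,r\Delta_t}{1+2r\Delta_t}\ge c'\theta_t$$
for a constant $c'\le1/2$. Summing, we find that on this event $|g_T|\le2+c'f$ implies $y_1\le2$.

For $\mu_0$, the variable $g_T$ is a standard Gaussian plus the independent variable $\xi/\sigma_T\in[-1,1]$. Its density is therefore bounded below on $[2,3]$. For $\mu_1$, its law differs by at most $2T^{-3}$ in TV. Hence
$$\mathbb P_{\mu_1}(y_1\le2)-\mathbb P_{\mu_0}(y_1\le2)\ge cf-3T^{-3}.$$
The event $\{y_1\le2\}$ says that the first coordinate of $Z_1$ lies in the fixed interval $[-\tau_1\Psi_1(2),\tau_1\Psi_1(2)]$. The two noised targets assign probabilities to this event that differ by at most $2T^{-3}$. So for one of the two targets the sampler errs by at least $(cf-5T^{-3})/2$. This proves (3.2). ∎

## 5 Discussion

The DDIM coefficients are not the only dimension-free ones, but every alternative must obey one exact constraint and track the same noise levels. Smooth perturbations break down at a size governed by $\min\{k,\sqrt d\}$, which linear targets do not reveal.

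Some questions remain. Our classification is exact for polynomial rates. For the specific rate $\widetilde O(k/T)$, the necessary condition controls an average of $|u_t|$, whereas the known sufficient conditions control its maximum or its variation. Corollary 2 locates the threshold but gives no matching lower bound below it. Finally, our upper bounds assume exact scores.

## Appendix A. Remaining proofs

### A.1 Proof of Lemma 1

Write $Z_T=X_0+\sigma_TG$ with $G$ standard Gaussian. By induction in (2.1), $Z_t-\tau_tG$ lies in the convex hull of the support of $\mu_1$. In particular, whatever the design,
$$\text{each block of }Z_t-\tau_tG\text{ has }\ell_1\text{ norm at most }b.\tag{A.1}$$
The likelihood ratio of tag $i$ against zero is
$$R_i(z;\sigma)=\mathbb E\,e^{(\langle z,B_i\rangle-|B_i|^2/2)/\sigma^2}=\prod_{\text{blocks }I\text{ of tag }i}\frac{e^{-b^2/(2\sigma^2)}}n\sum_{j\in I}\cosh\frac{bz_j}{\sigma^2}.$$
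The likelihood ratio of $\xi$ against zero is at most $e^{r|z_1|/\sigma^2}$. Comparing the first mixture component with each of the other two gives, at $z=Z_t$,
$$w_t\le T^3e^{r|z_1|/\sigma_t^2}\min\{R_1(z;\sigma_t),\ 1/R_2(z;\sigma_t)\}.\tag{A.2}$$

For $t\in\mathcal S_r$, put $u=\min\{u_t,1\}$, $\sigma=\tau_te^{-u}$, $a=b/\sigma$ and $s=ae^u$. Then $\sigma\in[r/e,2er]$, $c/L\le a^2\le1$ and $s\le1/\lambda$.

The variables $\cosh(s\min\{|G_j|,\lambda\})$ are i.i.d. and lie in $[1,2]$. By Cauchy–Schwarz, their mean is $\nu=e^{s^2/2}+O(T^{-5})$. Let $S_I$ be their average over block $I$. Gaussian tails, Hoeffding's inequality and a union bound show that, with probability at least $1-T^{-3}$,
$$|G_j|\le\lambda,\qquad|S_I-\nu|\le\sqrt{5L/n},\qquad\Big|\sum_{I\text{ of tag }i}(S_I-\nu)\Big|\le\sqrt{5L}$$
for all $j\le2n^2+1$, all blocks, both tags and all $t\in\mathcal S_r$. Work on this event.

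Since $S_I,\nu\ge1$, we have $|\log S_I-\log\nu-(S_I-\nu)/\nu|\le(S_I-\nu)^2/2$. Summing over the blocks of either tag gives $\sum_I\log S_I=ns^2/2+O(L)$.

By (A.1), $bz_j/\sigma^2=sG_j+e_j$ with $\sum_{j\in I}|e_j|\le1$. These perturbations change each block average, and its logarithm, by at most $\sinh(2)/n$. Therefore
$$\log R_i(Z_t;\sigma)=\frac{na^2}2(e^{2u}-1)+O(L),\qquad i=1,2.$$
The main term has the sign of $u$ and magnitude at least $cn|u|/L\ge cC_0L$. For large $C_0$, we obtain $\log R_1\le-5L$ if $u<0$, and $\log R_2\ge5L$ if $u>0$.

Also $|z_1|\le(2\lambda+1)r$, so $r|z_1|/\sigma^2\le L$. If $u_t\le1$, then $\sigma=\sigma_t$, and (A.2) gives $w_t\le1/T$.

If $u_t>1$, consider $v\mapsto\log R_2(z;v^{-1/2})-r|z_1|v$. This function is convex, vanishes at $0$, and is at least $4L$ at $v=\sigma^{-2}$. It is thus at least $4L$ at $\sigma_t^{-2}>\sigma^{-2}$, and again $w_t\le1/T$. ∎

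### A.2 Proof of Theorem 2

We track a density ratio along the sampler, as in Li et al. (2024) and Tang and Yan (2025), against three different reference functions. The variational bound below is a form of the Jensen step in the latter paper.

Put $H=kL+2$, $h_t=\theta_t/(1-\theta_t)$ and $\delta_t=u_{t-1}-u_t$. For $A\succeq0$, let $\psi(A)=\mathsf{Tr}[A^2(I+A)^{-1}]$. This trace function is increasing and convex, and
$$\log\det(I+A)\ge\mathsf{Tr}A-\psi(A),\qquad\psi(A)\le(\mathsf{Tr}A)^2,\qquad\psi(aA)\le a^2\psi(A)\quad(a\ge1).$$

**Telescoping.** The update map $\Phi_t$ in (2.1) has Jacobian $(1-\theta_t)(I+h_t\Sigma_{\sigma_t})$. It is the gradient of a smooth strongly convex function, and hence a diffeomorphism. Let $q_t$ be the density of $Z_t$. For positive integrable functions $\rho_t$ with $\rho_T=q_T$, define
$$\zeta_t(z)=\log\frac{\rho_t(z)}{\rho_{t-1}(\Phi_t(z))\det\nabla\Phi_t(z)}.$$
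A change of variables gives $\int(q_{t-1}-\rho_{t-1})_+=\int(q_t-\rho_te^{-\zeta_t})_+$. Since $1-e^{-\zeta}\le\zeta_+$, it follows that
$$\int(q_1-\rho_1)_+\le\sum_{t=2}^T\int\rho_t\,(\zeta_t)_+.\tag{A.3}$$
We take $\rho_t=(2\pi v_t^2)^{-d/2}e^{-F_{s_t}/v_t^2}$ for three choices of $(s_t,v_t)$, where
$$F_s(z)=-s^2\log\int e^{-|z-x|^2/(2s^2)}\mu(dx)=\min_\pi\Big\{\tfrac12\mathbb E_\pi|z-X|^2+s^2\,\mathsf{KL}(\pi\|\mu)\Big\}.$$
The minimum is attained at $\pi_s(\cdot\mid z)$. In each case we bound $F_{s_{t-1}}(\Phi_t(z))$ from above by inserting $\pi=\pi_{s_t}(\cdot\mid z)$. We omit the index $t$ within a step.

**First choice: $(s_t,v_t)=(\sigma_t,\sigma_t)$.** Here $\rho_t=p_{\sigma_t}$. Let $Q(z)=|z-m_\sigma|^2/\sigma^2+\mathsf{Tr}\Sigma_\sigma$. Using $(1-\theta_t)\sigma_t/\sigma_{t-1}=e^{\delta_t}$, we get
$$\zeta\le\frac{e^{2\delta}-1}2\,Q-d\delta+\big[e^{2\delta}(h+h^2/2)-h\big]\mathsf{Tr}\Sigma_\sigma+\psi(h\Sigma_\sigma).$$
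Under $p_\sigma$, the variable $Q$ is a conditional expectation of $|W|^2$, so $\mathbb E|Q-d|\le\sqrt{2d}$. If $\eta_t\le1-\alpha_t$, then $h_t,|\delta_t|\le CL/T$ and $h_t\le4(\sigma_t/\sigma_{t-1}-1)$. Lemmas 2 and 3 then bound (A.3) by $C(\sqrt d\,V+dV^2+HL^2/T)$. This proves (3.4), which is trivial when $\sqrt d\,V>1$.

For (3.3) we may assume $HU\le1/400$, since otherwise the bound is trivial. Then
$$\tau_1\ge\sigma_1/2,\qquad\bar h:=\max_th_t\le\min\{1,\,C(L/T+U)\},\qquad\sum_th_t\le CL.$$
Lemma 3 gives $\sum_t\mathbb E_{p_{\tau_t}}\psi(h_t\Sigma_{\tau_t})\le CHL\bar h$. By (2.2), $\mathsf{TV}(p_{\tau_1},p_{\sigma_1})\le C\sqrt d\,|u_1|$, so it remains to compare $q_1$ with $p_{\tau_1}$. We use the notation of Lemma 4.

**Second choice: $(s_t,v_t)=(\sigma_t,\tau_t)$.** Now $\rho_t=\Gamma p_\tau$. Up to normalization, this is the tilted output density of Sibson (1969). The terms involving $d$ cancel, and
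$$\zeta\le\big[e^{-2u_t}(h+h^2/2)-h\big]\mathsf{Tr}\Sigma_\sigma+(e^{-2u_{t-1}}-e^{-2u_t})K+\psi(h\Sigma_\sigma).$$
Lemma 4 yields
$$\mathbb E[\Gamma\zeta_+]\le CH(hU+h^2+|\delta|)+C\,\mathbb E\psi(h\Sigma_\tau),\qquad\int|\rho_1-p_{\tau_1}|\le CHU.$$
Summing and using $U\le V$ gives $\mathsf{TV}(q_1,p_{\tau_1})\le C(HL^2/T+HLV)$.

**Third choice: $(s_t,v_t)=(\tau_t,\tau_t)$.** Here $\rho_t=p_{\tau_t}$. Put $y=(z-m_\tau)/\tau$ and $\omega=(m_\sigma-m_\tau)/\tau=\mathbb E_z[(\Lambda-1)D]$. Since $(\Phi_t(z)-m_\tau)/\tau_{t-1}=y+h\omega$,
$$\zeta\le h\langle y,\omega\rangle+\tfrac{h^2}2\big(|\omega|^2+\mathsf{Tr}\Sigma_\tau\big)+h(\mathsf{Tr}\Sigma_\tau-\mathsf{Tr}\Sigma_\sigma)+\psi(h\Sigma_\sigma).$$
Expanding the Gaussian exponent shows that $\langle y,D\rangle=P-\mathbb E_zP$, where $P=\iota+|D|^2/2$. Lemmas 2 and 4 therefore give
$$\mathbb E|\langle y,\omega\rangle|\le CH^2U,\qquad\mathbb E|\omega|^2\le CH^3U^2\le CH^2U.$$
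The identity $\mathsf{Tr}\Sigma_\sigma=\beta(\mathbb E_z[\Lambda|D|^2]-|\omega|^2)$ likewise gives $\mathbb E|\mathsf{Tr}\Sigma_\sigma-\mathsf{Tr}\Sigma_\tau|\le CH^2U$. Bounding the $\psi$ term by Lemma 4 and summing, we obtain $\mathsf{TV}(q_1,p_{\tau_1})\le C(HL^2/T+H^2LU)$. This completes (3.3). ∎

### A.3 Proof of Corollary 1

Sufficiency in part 1 follows from (3.3).

For necessity, letting $d\to\infty$ in (3.1) gives $u_1=0$. The levels $\tau_t$ then lie in $O(L)$ dyadic intervals. Let $f(x)$ be the sum of $\theta_t$ over steps with $|u_t|\ge x$ and $u_t\ge-1$. By (3.2),
$$f(x)\le CL\big(\mathcal E(C_0L^2/x)+T^{-2}\big),\qquad C_0L^2/T\le x\le1.\tag{A.4}$$
Take $x=T^{-b_0}$ with $0<b_0<\min\{1,b/a\}$. Then $\epsilon:=\max\{x,f(x),\mathcal E(1)\}$ is polynomially small in $T$. We show that $U\le C\sqrt\epsilon$. Note that a step with $\theta_t\le1/2$ lowers $u$ by at most $2\theta_t$.

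To return from its maximum to $u_1=0$, the mismatch must drop below $x$. The steps starting at or above $x$ lower it by at most $2f(x)$ in total. Thus $\max_tu_t\le3\epsilon$, and Lemma 5 gives $\max_t\theta_t\le C\sqrt\epsilon$.

Every excursion below $-x$ therefore begins above $-x-C\sqrt\epsilon$. The steps starting in $[-1,-x]$ lower $u$ by at most another $2f(x)$. So $u$ never reaches $-1$, and $\min_tu_t\ge-C\sqrt\epsilon$. This proves part 1.

In part 2, part 1 gives $u_1=0$ and $U\le1$. On the range of (A.4) we have $f(x)\le CL^{a+3}/(Tx)$, and $f(x)\le\sum_t\theta_t\le CL$ for all $x$. Hence
$$\sum_t\theta_t|u_t|=\int_0^1f(x)\,dx\le CL^{a+4}/T.\qquad∎$$

### A.4 Proof of Corollary 2

Since $\chi$ is Lipschitz, $\log(\tau_t/\tau_{t-1})=(1+O(x))\log(\sigma_t/\sigma_{t-1})$. For small $x$, this defines a design with $\eta_t=(1+O(x))\eta_t^\star\le1-\alpha_t$, $u_1=u_T=0$ and $V\le Cx$. Theorem 2 gives the upper bound.

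Choose an interval $I$ of length at most $1/4$ on which $|\chi|\ge c$. The steps with $\log(\sigma_t/r)\in I$ satisfy $cx\le|u_t|\le1$. Their levels $\tau_t$ lie within a factor $2$ of each other, and their $\theta_t$ sum to at least $|I|/4$. Now apply (3.2). ∎

## Appendix B. Technical lemmas

In Lemmas 2–4, $\mu\in\mathcal P(k,d)$ and $H=kL+2$.

**Lemma 2.** Let $s\ge\sigma_1/2$, $X\sim\mu$ and $Z=X+sW$. Define
$$\iota=\log\frac{d\pi_s(\cdot\mid Z)}{d\mu}(X),\qquad D=\frac{X-m_s(Z)}s.$$
Then $\mathbb Ee^{|\iota|}\le e^H$ and $\mathbb Ee^{|D|^2/16}\le e^{H/2}$. In particular, $\iota$ and $|D|^2$ have $L^p$ norms $O(H)$ for each fixed $p$, and $\mathbb E\,\mathsf{Tr}\Sigma_s\le8H$.

*Proof.* Let $\varphi_x$ be the density of $\mathcal N(x,s^2I)$. Partition the support into at most $T^k$ cells of diameter at most $s$. For a cell $B$ of positive mass, Jensen's inequality gives $1/p_s\le\mu(B)^{-2}\int_B\varphi_{x'}^{-1}\mu(dx')$. For $x,x'\in B$ we have $\int\varphi_x^2/\varphi_{x'}=e^{|x-x'|^2/s^2}\le e$. Hence $\mathbb Ee^\iota\le eT^k$. Since $\mathbb Ee^{-\iota}=1$, the first claim follows.

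Let $X'$ be a conditionally independent copy of $X$ given $Z$, with corresponding $\iota'$. From $\int\sqrt{\varphi_x\varphi_{x'}}=e^{-|x-x'|^2/(8s^2)}$ we get
$$\mathbb E\exp\Big(\frac{|X-X'|^2}{8s^2}-\frac{\iota+\iota'}2\Big)=1.$$
Cauchy–Schwarz gives $\mathbb Ee^{|X-X'|^2/(16s^2)}\le(\mathbb Ee^{\iota})^{1/2}$. Jensen's inequality in $X'$ finishes the proof. ∎

The next lemma is a discrete form of the covariance telescoping used by Benton et al. (2024). See Aghapour and Bayraktar (2026) for related entropy bounds.

**Lemma 3.** Suppose $\sigma_1/2\le s_1\le\dots\le s_T$ and $\ell_t:=s_t/s_{t-1}-1\le\bar\ell\le1$. Then
$$\sum_{t=2}^T\mathbb E_{p_{s_t}}\psi(\ell_t\Sigma_{s_t})\le CH\bar\ell\,\big(1+\log(s_T/s_1)\big).$$

*Proof.* Let $e_t=s_t^2\,\mathbb E\,\mathsf{Tr}\Sigma_{s_t}$ be the minimum mean squared error, and put $\Delta=s_{t-1}^{-2}-s_t^{-2}$. An observation at level $s_{t-1}$ is equivalent to one at level $s_t$ together with a second, independent observation of precision $\Delta$.

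Given the first observation, with posterior covariance $A=s_t^2\Sigma_{s_t}$, the best affine estimator from the second has error covariance $A(I+\Delta A)^{-1}$. Therefore $\mathbb E\psi(\Delta A)\le\Delta(e_t-e_{t-1})$.

Since $\ell_t\le\Delta s_t^2\le3\bar\ell$, the sum is at most $3\bar\ell\sum_t(e_t-e_{t-1})/s_t^2$. Sum by parts, using $e_t\le8Hs_t^2$ and $1-s_{t-1}^2/s_t^2\le2\log(s_t/s_{t-1})$. ∎

**Lemma 4.** Assume $HU\le1/400$. Fix $t$, and write $\sigma=\sigma_t$, $\tau=\tau_t$ and $\beta=\tau^2/\sigma^2$. Take $X,Z,\iota,D$ from Lemma 2 with $s=\tau$, and let $\mathbb E_z$ denote expectation given $Z=z$. Put
$$N=\mathbb E_ze^{(\beta-1)\iota},\qquad\Lambda=\frac{d\pi_\sigma}{d\pi_\tau}=\frac{e^{(\beta-1)\iota}}N,\qquad\Gamma=N^{1/\beta},\qquad K=\mathsf{KL}(\pi_\sigma\|\mu).$$
Then
$$\|\Lambda-1\|_{16}+\|\Gamma-1\|_{16}\le CHU,\qquad\|\mathsf{Tr}\Sigma_\sigma\|_8+\|K\|_2\le CH,$$
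and, for every $h\ge0$,
$$\mathbb E[(1+\Gamma)\psi(h\Sigma_\sigma)]\le C\,\mathbb E\psi(h\Sigma_\tau)+Ch^2.$$

*Proof.* Let $J=|\iota|+\log\mathbb E_ze^{|\iota|}$. Lemma 2 and Cauchy–Schwarz give $\mathbb Ee^{J/2}\le e^H$. Since $|\beta-1|\le3U$, Jensen's inequality gives $|\log\Lambda|,|\log\Gamma|\le6UJ$.

The first bound now follows from $|e^y-1|\le|y|e^{|y|}$, together with $\|J\|_{32}\le CH$ and $\|e^{6UJ}\|_{32}\le C$. Markov's inequality also shows that $\{\Lambda>e\}$ and $\{\Gamma>e\}$ each have probability at most $e^{-H}$.

The second bound follows from Hölder's inequality, because
$$\Sigma_\sigma\preceq2\,\mathbb E_z[\Lambda DD^\top],\qquad K=\mathbb E_z[\Lambda(\iota+\log\Lambda)].$$

For the last bound, write $\Sigma_\sigma\preceq6\Sigma_\tau+A$ with $A=2\,\mathbb E_z[\Lambda\mathbf 1_{\Lambda>e}DD^\top]$. Hölder's inequality gives $\|\mathsf{Tr}A\|_2\le CHe^{-H/4}\le C$. The properties of $\psi$ imply
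$$\psi(h\Sigma_\sigma)\le72\,\psi(h\Sigma_\tau)+2h^2(\mathsf{Tr}A)^2,$$
which handles the event $\{\Gamma\le e\}$. Its complement contributes at most
$$h^2\|1+\Gamma\|_4\,\|\mathsf{Tr}\Sigma_\sigma\|_8^2\,e^{-H/2}\le Ch^2.\qquad∎$$

**Lemma 5.** If $u_1=0$ and $\max_tu_t\le x\le1$, then $\mathcal E(1)\ge c\max_t\theta_t^2-Cx$.

*Proof.* Fix a step $j$, and let $\mu$ be uniform on $\{\pm\tau_j\}\subset\mathbb R$. With $a_t=\tau_j/\tau_t$ and $g_t=Z_t/\tau_t$, the update is
$$g_{t-1}=g_t+(a_{t-1}-a_t)\tanh(e^{2u_t}a_tg_t).$$
By the continuity equation, the ODE $dg/da=\tanh(ag)$ transports the laws $\frac12\mathcal N(a,1)+\frac12\mathcal N(-a,1)$. Its flow $F$ from $a_T$ to $a_1$ therefore sends $g_T$ to the correct law for $g_1$. Every forward flow map of this ODE preserves $[1,\infty)$. Its derivative there lies in $[1,2]$, since $\int_0^\infty a\,\mathrm{sech}^2a\,da=\log2$.

Let $g_T\in[1,2]$, and let $e_t$ be the result of sampler step $t$ minus the result of the exact flow started at $g_t$. Exact solutions increase, so
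$$e_t\le\int_{a_t}^{a_{t-1}}\Big(\big[\tanh(e^{2x}a_tg_t)-\tanh(e^{2x}ag_t)\big]+\big[\tanh(e^{2x}ag_t)-\tanh(ag_t)\big]\Big)\,da.$$
The first bracket is nonpositive, and the second is at most $Cxe^{-a}$. Thus $\sum_t(e_t)_+\le Cx$. At step $j$ we have $a_j=1$, $a_{j-1}\ge1+\theta_j$ and $g_j\in[1,3]$, so the first bracket gives $e_j\le Cx-c\theta_j^2$.

Propagating each local error by the exact flow yields $g_1\le F(g_T)-\ell$, where $\ell=c\theta_j^2-Cx\le1$. If $\ell\le0$, there is nothing to prove. Otherwise, since $g_1$ increases with $g_T$, the event $g_T\le1+\ell/2$ implies $g_1\le F(1)$. The correct probability of $\{g_1\le F(1)\}$ is $\mathbb P(g_T\le1)$. As $a_T\le1$, the density of $g_T$ is bounded below on $[1,2]$, so the error is at least $c\ell$. ∎
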